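# Mean Field Games without Equilibria for Uniformly Elliptic Volatilities that are Lipschitz in the Distribution and Measurable in the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Tang constructed equilibria of mean field games whose diffusion matrix is Lipschitz in the distribution and of class $C^{1+\frac12}$ in the state. We show that the regularity in the state cannot be lowered to measurability. In every dimension $n\ge2$ we construct a game, with bounded and uniformly elliptic volatility, that has no equilibrium in the weak formulation, where a player optimizes over all weak solutions of the state equation. The population enters only the volatility, through its mean, and with an arbitrarily small Lipschitz constant. The volatility is independent of time for $n\ge3$ and measurable in time for $n=2$. For compact convex control sets, games of the same form do have equilibria if $n=1$, if the volatility is continuous, or if it does not depend on the distribution. For $n\ge2$, the construction also gives a McKean–Vlasov equation with two strong solutions, although its diffusion matrix is bounded, uniformly elliptic, uniformly Lipschitz in the distribution, and smooth with locally bounded derivatives.

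**Keywords.** Mean field games, distribution-dependent volatility, non-existence, Fokker–Planck equation, McKean–Vlasov equation

**MR Subject Classification.** 91A16, 93E20, 60H10, 35K10

## 1 Introduction

The starting point of this paper is the forward-backward system

$$
\begin{cases}
\partial_tu+\sum_{i,j}a_{ij}(t,x,m_t)\,\partial_{ij}u+\mathcal H(t,x,m_t,Du)=0,\\[2pt]
\partial_tm-\sum_{i,j}\partial_{ij}[a_{ij}(t,x,m_t)m]+\operatorname{div}[\partial_p\mathcal H(t,x,m_t,Du)m]=0,\\[2pt]
m(0)=m_0,\qquad u(T,x)=g(x,m_T)
\end{cases}\tag{1.1}
$$

on $[0,T]\times\mathbb R^n$, in which $a=\frac12\sigma\sigma^*$ depends on the distribution of the players. Huang and Tang [6] assume that $a$ is bounded, uniformly elliptic, Lipschitz in $m$, Hölder in $t$, and bounded in $C^{1+\frac12}$ as a function of $x$. They solve (1.1) and deduce that the associated mean field game (MFG) has an equilibrium [6, Corollary 3.6]. They expect that approximation will weaken their differentiability assumptions [6, Remark 3.7]. The natural end point would be a matrix that is only measurable in $x$, since Krylov's estimate allows one to pass to the limit in the state equation without any regularity.

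Our main result is that this end point cannot be reached (see Theorem 3.1). For $n\ge2$, any horizon and any square-integrable initial law, we construct a game with no equilibrium in the weak formulation. In fact, every self-consistent strategy can be improved by at least $1$. For $n\ge3$, the only requirement of [6] on the coefficients that fails is the regularity of $a$ in $x$. For $n=2$, regularity in $t$ fails too. The dependence on $m$ can be arbitrarily weak. For compact convex control sets, each of the following restores existence: dimension one, continuity of $a$, or independence of $a$ from $m$ (see Theorem 3.3).

Existence of equilibria is known well beyond the smooth setting. Lacker [9, Theorem 2.1] allows a degenerate, controlled and distribution-dependent volatility that is Lipschitz in $x$. In the elliptic case he allows the drift and the running cost to be merely measurable in $x$ [9, Section 6]. Carmona and Lacker [2] treat measurable data when the volatility is free of the mean field. The non-existence example in [9, Section 7] is linear-quadratic and relies on the growth of the costs. In our example the costs are bounded in $x$ and independent of $m$.

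Our second result concerns the nonlinear Fokker–Planck (FP) equation of [6, Remark 3.3], whose coefficients are Lipschitz in $(x,m)$. For $n\ge2$, uniqueness fails if the global Lipschitz condition in $x$ is replaced by local smoothness, even with uniform ellipticity and no drift (see Theorem 2.5). Uniqueness theorems for distribution-dependent noise, such as [3], use uniform regularity in $x$. The counterexamples in [13], [10] and [1] use, respectively, an interaction in the drift, a singular drift, and a Hölder diffusion coefficient.

The closest earlier work is Nadirashvili's theorem [11] that weak uniqueness fails for uniformly elliptic measurable diffusion matrices in dimension $n\ge3$. Safonov [12] refined it so that the two approximating sequences of coefficients are uniformly close, with an ellipticity constant that depends on their distance. The idea of iterating homogenization over infinitely many scales comes from these papers.

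Non-uniqueness by itself does not prevent equilibria, as Theorem 3.3(i) shows. We need the whole set of weak solutions to jump under a uniformly small perturbation, at fixed ellipticity, and this requires a bound on *every* weak solution. We obtain it from the classical averaging rule for layered media. The layers are arranged to imitate the recursion of the Ising model on a tree, whose extremal states jump at a critical external field [4, Chapter 12].

Section 2 constructs the jump and applies it to the FP equation. Section 3 treats MFGs.

### 1.1 Notations

As in [6], $\mathcal P_p(\mathbb R^n)$ is the set of probability measures with finite $p$-th moment, and $d_1$ is the Kantorovich–Rubinstein distance. We fix $T>0$ and $m_0\in\mathcal P_2(\mathbb R^n)$. Matrices carry the operator norm. A *weight* is a smooth function $w\ge0$ on $[0,T]\times\mathbb R^n$ with

$$\|w\|:=\sup\big(|w|+|\partial_tw|+|Dw|+|D^2w|\big)<\infty .$$

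We consider Itô processes, on arbitrary filtered probability spaces, of the form

$$dX_t=b_t\,dt+\sqrt{2a_t}\,dW_t,\qquad X_0\sim m_0,\qquad \mathcal E:=\mathbb E\int_0^T|b_t|^2dt<\infty,\tag{1.2}$$

where $a_t$ is bounded and uniformly elliptic. Krylov's estimate ([8, Lemma 4.1]; see also [7, Chapter 2]) gives, for Borel $h\ge0$,

$$\mathbb E\int_0^Th(t,X_t)\,dt\le C(1+\mathcal E)^{1/2}\|h\|_{L^{n+1}([0,T]\times\mathbb R^n)}.\tag{1.3}$$

Here $C$ depends only on $n$, $T$ and the ellipticity bounds.

We also use a standard consequence. Processes $X^k$ with common ellipticity bounds and uniformly bounded drifts are tight. Suppose that $(X^k,\xi^k)\to(X,\xi)$ in law, where the $\xi^k$ take values in a Polish space, and that $h_k\to h$ boundedly and a.e. Then, for bounded continuous $\Phi$,

$$\mathbb E\Big[\Phi(X^k,\xi^k)\int_0^Th_k(t,X_t^k)dt\Big]\to\mathbb E\Big[\Phi(X,\xi)\int_0^Th(t,X_t)dt\Big].\tag{1.4}$$

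Indeed, $X$ inherits the estimate (1.3), and $h$ can be approximated in $L^{n+1}_{\rm loc}$ by continuous functions. Hence martingale problems pass to the limit under bounded a.e. convergence of the coefficients. In particular, weak solutions exist for bounded Borel coefficients with uniformly elliptic diffusion [7, Section 2.6].

## 2 Instability of FP equations

In this section $n\ge2$. Set

$$\Lambda=2\cdot10^5,\qquad \mathcal C=\{A\in(0,\infty)^3:\ A_i\le\Lambda A_j\text{ for all }i,j\}.$$

For $A\in\mathcal C$, let $[A]$ be the $n\times n$ matrix $\operatorname{diag}(A_1/A_3,A_2/A_3,1,\dots,1)$. These matrices form a convex set $\mathbb D$, and they lie between $\Lambda^{-1}I$ and $\Lambda I$.

Let $\mathcal X$ be the class of processes (1.2) with $a_t\in\mathbb D$. Inside expectations, functions of $(t,x)$ are evaluated at $(t,X_t)$.

### 2.1 A jump of the effective diffusivity

**Theorem 2.1.** *There are $\theta_*\in[5,20)$ and functions $\rho_N\uparrow\rho$ from $[5,20]$ to $[\Lambda^{-1},\Lambda]$, with*

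$$\rho(\theta_*)\le1,\qquad \rho(\theta)\ge625\quad\text{for }\theta\in(\theta_*,20],\tag{2.1}$$

*that have the following property. For every $\eta>0$ there are decreasing Borel sets $U_N\subset[0,T]\times\mathbb R^n$ with null intersection, and $\mathbb D$-valued Borel fields $a^\theta$, $a^{\theta,N}$ that agree outside $U_N$, such that:*

*(i) For each $(t,x)$, the map $\theta\mapsto a^\theta(t,x)$ is one of six fixed smooth curves. The field $a^\theta$ is locally constant outside a closed null set. It is independent of $t$ if $n\ge3$.*

*(ii) There are constants $C_N$ such that, for all $\theta$ and $N$, all $X\in\mathcal X$ and all weights $w$,*

$$\mathbb E\int_0^Tw\,(a_t^{11}-\rho_N(\theta))\,dt\ge-\eta\|w\|(1+\mathcal E)-C_N\,\mathbb E\int_0^Tw\,\mathbf 1_{U_N^c}\,|a_t-a^\theta|\,dt,\tag{2.2}$$

$$\mathbb E\int_0^Tw\,(a_t^{11}-\rho_N(\theta))\,dt\le\eta\|w\|(1+\mathcal E)+C_N\,\mathbb E\int_0^Tw\,|a_t-a^{\theta,N}|\,dt.\tag{2.3}$$

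**Remark 2.2.** Take $w=1$, let $N\to\infty$ and use (1.4). The infimum of $\frac12\mathbb E|X^1_T-X^1_0|^2$ over all driftless weak solutions for $a^\theta$ is then within $\eta$ of $T\rho(\theta)$. For small $\eta$ it jumps at $\theta_*$, although $\theta\mapsto a^\theta$ is Lipschitz in the supremum norm.

The proof has three parts. We analyse a finite-dimensional recursion, prove an averaging lemma valid for every process in $\mathcal X$, and combine the two by duality.

#### 2.1.1 The recursion

For $A,B\in\mathcal C$ and $d\in\{1,2,3\}$, define

$$A*_dB=\frac A{A_d}+\frac B{B_d}\in\mathcal C,$$

and extend this operation elementwise to subsets of $\mathcal C$. It is unchanged when either argument is multiplied by a positive number.

Given $k\in\{1,2,3\}$, we always write $i=k-1$ and $j=k+1$, modulo $3$. For $\theta\in[5,20]$, the six *phases*

$$P_k^\theta=1000\,\theta\,e_i+e_j+\tfrac1{10}e_k,\qquad Q_k=e_i+1000\,e_j+\tfrac1{10}e_k$$

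belong to $\mathcal C$. Define

$$K_k^0=\mathcal C,\qquad K_k^{N+1}=(K_i^N*_jP_k^\theta)*_k(K_j^N*_iQ_k),\qquad \rho_N(\theta)=\min_{A\in K_k^N}\frac{A_i}{A_j}.\tag{2.4}$$

By cyclic symmetry, $\rho_N$ does not depend on $k$. It is the minimum of a continuous function of $\theta$ and of $2^N$ unit vectors of $\mathcal C$, taken over those vectors. So it is attained and is continuous in $\theta$. Since $K_k^1\subset K_k^0$, the sets $K^N_k$ decrease. Thus $\rho_N$ increases to a limit $\rho\in[\Lambda^{-1},\Lambda]$.

**Lemma 2.3.** *There is $\theta_*\in[5,20)$ satisfying (2.1).*

*Proof.* Let $A=(B*_jP_k^\theta)*_k(B'*_iQ_k)$ with $B,B'\in\mathcal C$, and put

$$r=\frac{B_j}{B_k},\quad v=\frac{B_i}{B_j},\quad r'=\frac{B'_k}{B'_i},\quad v'=\frac{B'_j}{B'_i},\quad q=q(r,r')=\frac{r'+0.1}{r^{-1}+0.1}.$$

Direct computation gives

$$A_i=\frac{1000\theta+v}{r^{-1}+0.1}+\frac2{r'+0.1},\qquad A_j=\frac2{r^{-1}+0.1}+\frac{1000+v'}{r'+0.1},\qquad A_k=2.$$

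In particular, $A_k/A_i$ and $A_k/A_j$ are at most $2(\Lambda+0.1)/1000<500$. Applying this one step earlier, we get $v,v'\le500$ whenever $B\in K_i^N$, $B'\in K_j^N$ and $N\ge1$. When $v,v'\le500$,

$$\frac\theta2\min\{q,250\}\le\frac{A_i}{A_j}=\frac{(1000\theta+v)q+2}{2q+1000+v'}\le\Big(\theta+\frac12\Big)q+\frac1{500}.\tag{2.5}$$

The minimum of $r$ over $K_i^N$ and the minimum of $r'$ over $K_j^N$ both equal $\rho_N$. Also, $q$ increases in both arguments.

Let $\theta=5$. If $r,r'\le0.02$, then $q\le0.0024$, and the right side of (2.5) is less than $0.02$. At $N=0$ choose $r=r'=0.02$ and $v=v'=1$. At later steps choose minimizers. By induction, $\rho(5)\le0.02$.

For any $\theta$, the left inequality in (2.5) gives in the limit

$$\rho\ge\frac\theta2\min\Big\{\rho\,\frac{\rho+0.1}{1+0.1\rho},\ 250\Big\}.$$

The fraction $(\rho+0.1)/(1+0.1\rho)$ always exceeds $0.1$, and it is at least $1$ when $\rho\ge1$. So if $\rho\ge1$, or if $\theta=20$, the minimum must equal $250$. In both cases $\rho\ge125\theta\ge625$.

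The set $\{\rho\le1\}=\bigcap_N\{\rho_N\le1\}$ is closed, contains $5$ and does not contain $20$. Its largest element $\theta_*$ satisfies (2.1). ∎

#### 2.1.2 Splitting a set into thin layers

Put $z(t,x)=(x_1,x_2,t)$ if $n=2$, and $z(t,x)=(x_1,x_2,x_3)$ if $n\ge3$. A *grid set* is a $\mathbb Z^3$-periodic union of half-open cubes of the grid $p^{-1}\mathbb Z^3$, for some positive integer $p$. Its volume is measured in $\mathbb T^3=\mathbb R^3/\mathbb Z^3$.

For $X\in\mathcal X$, a weight $w$ and a grid set $S$, write

$$Z_t=z(t,X_t),\qquad A(t)=(a_t^{11},a_t^{22},1)\in\mathcal C,\qquad V(S)=\mathbb E\int_0^Tw\,\mathbf 1_S(Z_t)\,A(t)\,dt\in\mathbb R^3.$$

**Lemma 2.4.** *Let $S$ be a grid set, $d\in\{1,2,3\}$ and $\eta'>0$. Then $S$ can be partitioned into grid sets $S^+,S^-$ of equal volume such that, for all $X\in\mathcal X$ and all weights $w$,*

$$|V_d(S^+)-V_d(S^-)|\le\eta'\|w\|(1+\mathcal E).$$

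We call this *splitting $S$ in direction $d$ with tolerance $\eta'$*.

*Proof.* For periodic Borel $f\ge0$, the Cauchy–Schwarz inequality and (1.3) give

$$
\begin{aligned}
\mathbb E\int_0^Tf(Z_t)dt&\le\Big(\mathbb E\int_0^T(1+|X_t|^2)dt\Big)^{\frac12}\Big(\mathbb E\int_0^T\frac{f(Z_t)^2}{1+|X_t|^2}dt\Big)^{\frac12}\\
&\le C(1+\mathcal E)\|f\|_{L^{2n+2}(\mathbb T^3)},
\end{aligned}\tag{2.6}
$$

with $C=C(n,T,m_0)$.

Let $h$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. For a multiple $\nu$ of $p$, the sets $S^\pm=S\cap\{h(\nu z_d)=\pm1\}$ are grid sets of equal volume. We must estimate

$$\mathbb E\int_0^Tw\,A_d(t)\,\mathbf 1_S(Z_t)\,h(\nu Z_t^d)\,dt.$$

Approximate $\mathbf 1_S$ in $L^{2n+2}$ by a smooth periodic $\zeta$ with $0\le\zeta\le1$. Approximate $h$ in $L^{2n+2}$ by a smooth periodic $\tilde h$ of mean zero. By (2.6), we can do this so that replacing $(\mathbf 1_S,h)$ by $(\zeta,\tilde h)$ costs at most $\frac12\eta'\|w\|(1+\mathcal E)$, for every $\nu$.

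Let $l=1$ if $z_d$ is the time variable, and $l=2$ otherwise. Take a periodic $\chi$ with $\chi^{(l)}=\tilde h$, and set $\varphi=\nu^{-l}\,w\,\zeta(z)\,\chi(\nu z_d)$. Then

$$|\varphi|+|D\varphi|+\big|\partial_t\varphi+\operatorname{tr}(a_tD^2\varphi)-w\,A_d(t)\,\zeta(z)\,\tilde h(\nu z_d)\big|\le C'\|w\|/\nu,$$

where $C'$ does not depend on $\nu$, $X$ or $w$. Itô's formula for $\varphi(t,X_t)$ therefore bounds the smoothed integral by $C''\|w\|(1+\mathcal E)/\nu$. Choose $\nu$ large. ∎

#### 2.1.3 Construction of the fields

We define *cells*, each with a type and a generation. The only cell of generation $0$ is $\mathbb R^3$, and it has type $2$. A cell $S$ of type $k$ and generation $\ell$ is divided by three splittings:

1. Split $S$ in direction $k$ into $S^+$ and $S^-$.
2. Split $S^+$ in direction $j$ into a cell of type $i$ and a *pure set* carrying the phase $P_k^\theta$.
3. Split $S^-$ in direction $i$ into a cell of type $j$ and a pure set carrying the phase $Q_k$.

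The two new cells have generation $\ell+1$. All three splittings have tolerance

$$\eta_\ell=\tfrac16\,\eta\,4^{-\ell}(2\Lambda)^{-2\ell-3}.$$

None of these sets depends on $\theta$. The $2^N$ cells of generation $N$ have total volume $2^{-N}$. Let $U_N$ be the preimage of their union under $z$.

Set $a^\theta(t,x)=[P]$ when $z(t,x)$ lies in a pure set with phase $P$. On the remaining null set, put $a^\theta=[Q_1]$.

The three splittings follow the three operations in (2.4). So the $2^N$ arguments in the definition of $K_2^N$ correspond to the cells $S$ of generation $N$. Choose arguments $B_S\in\mathcal C$ that attain the minimum $\rho_N(\theta)$ of $A_1/A_3$. Let $a^{\theta,N}=[B_S]$ when $z(t,x)\in S$, and let $a^{\theta,N}=a^\theta$ outside $U_N$.

*Proof of Theorem 2.1.* Lemma 2.3 gives (2.1). The interiors of the pure sets have full measure, so (i) holds by construction.

For (ii), let $\Pi_N$ be the finite partition of $\mathbb R^3$ into the cells of generation $N$ and the pure sets created up to that point. Suppose that a nonempty set $K_S\subset\mathcal C$ is attached to each $S\in\Pi_N$. Working backwards through the splittings, put $K_S=K_{S^+}*_dK_{S^-}$ whenever $S$ was split in direction $d$.

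Let $M\in\mathbb R^3$ satisfy $|M|_1\le2\Lambda$ and $M\cdot A\ge0$ on $K_{\mathbb R^3}$. Starting from $M_{\mathbb R^3}=M$, we construct vectors $M_S$ such that

$$M_S\cdot A\ge0\quad\text{for all }A\in K_S.\tag{2.7}$$

Suppose that $M_S$ is known and that $S$ is split in direction $d$. The numbers

$$\lambda^\pm=\inf_{A\in K_{S^\pm}}\frac{M_S\cdot A}{A_d}$$

satisfy $|\lambda^\pm|\le\Lambda|M_S|_1$, and (2.7) gives $\lambda^++\lambda^-\ge0$. Put

$$\tau=\tfrac12(\lambda^--\lambda^+),\qquad M_{S^\pm}=M_S\pm\tau e_d.$$

On $K_{S^\pm}$ we have $M_{S^\pm}\cdot A/A_d\ge\frac12(\lambda^++\lambda^-)\ge0$, so (2.7) persists. Moreover, $|M_{S^\pm}|_1\le2\Lambda|M_S|_1$, and

$$M_{S^+}\cdot V(S^+)+M_{S^-}\cdot V(S^-)-M_S\cdot V(S)=\tau\big(V_d(S^+)-V_d(S^-)\big).$$

Generation $\ell$ involves $3\cdot2^\ell$ splittings, each with $|\tau|\le(2\Lambda)^{2\ell+3}$. Summing over them and using Lemma 2.4, we get

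$$\Big|M\cdot V(\mathbb R^3)-\sum_{S\in\Pi_N}M_S\cdot V(S)\Big|\le\eta\|w\|(1+\mathcal E).\tag{2.8}$$

Also, $|M_S|_1\le C_N:=(2\Lambda)^{2N+1}$ for $S\in\Pi_N$.

To prove (2.2), attach to each pure set its phase, and to each cell in $\Pi_N$ the whole cone $\mathcal C$. Then $K_{\mathbb R^3}=K_2^N$, so we may take $M=e_1-\rho_N(\theta)e_3$. The left side of (2.2) is $M\cdot V(\mathbb R^3)$. For a cell, $M_S\cdot V(S)\ge0$, because $A(t)\in\mathcal C$ and $w\ge0$. For a pure set, (2.7) gives

$$M_S\cdot V(S)\ge-C_N\,\mathbb E\int_0^Tw\,\mathbf 1_S(Z_t)\,|a_t-a^\theta|\,dt.\tag{2.9}$$

Thus (2.8) implies (2.2).

To prove (2.3), attach $\{B_S\}$ to each cell instead. Then $K_{\mathbb R^3}$ is a single vector with $A_1/A_3=\rho_N(\theta)$, so we may take $M=\rho_N(\theta)e_3-e_1$. Now (2.9) holds for every $S\in\Pi_N$, with $a^{\theta,N}$ in place of $a^\theta$. Hence (2.8) implies (2.3). ∎

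### 2.2 Non-uniqueness with smooth coefficients

**Theorem 2.5.** *Let $n\ge2$, $T>0$, $m_0\in\mathcal P_2(\mathbb R^n)$ and $\varepsilon>0$. There is a map $a:[0,T]\times\mathbb R^n\times\mathcal P_1(\mathbb R^n)\to\mathbb D$ such that:*

*(i) $|a(t,x,m)-a(t,x,m')|\le\varepsilon\,d_1(m,m')$ for all $t,x,m,m'$.*

*(ii) $a(\cdot,\cdot,m)\in C^\infty([0,T]\times\mathbb R^n)$, and each derivative is bounded on compact sets uniformly in $m$.*

*(iii) The equation*

$$dX_t=\sqrt{2a(t,X_t,\mathcal L(X_t))}\,dW_t,\qquad X_0\sim m_0,$$

*has two strong solutions whose laws differ at every $t\in(0,T]$.*

In particular, the FP equation $\partial_tm=\sum_{i,j}\partial_{ij}[a_{ij}(t,x,m_t)m]$ has two weak solutions. By (ii), the stochastic equation has a unique strong solution whenever the flow of laws is frozen.

*Proof.* Let $\mathcal X_0$ be the set of driftless processes in $\mathcal X$. Put $t_l=2^{-l}T$ for $l\ge0$, and $\bar a=\operatorname{diag}(2,1,\dots,1)$.

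*Step 1: constants that are uniform over $\mathcal X_0$.* The heat flow preserves convexity, so Itô's formula gives

$$\mathbb E(X^1_t-l)^+\ge\mathbb E\big(X_0^1+\sqrt{2/\Lambda}\,W^1_t-l\big)^+.$$

Second moments are bounded over $\mathcal X_0$. By the Cauchy–Schwarz inequality, $\mathbb P(X_t^1>l)$ is therefore bounded below by a positive constant, uniformly in $X\in\mathcal X_0$ and $t\in[t_{l+1},t_l]$. Using Chebyshev's inequality, we find bounded open sets $O_l\subset\{x_1>l\}$ and a decreasing sequence $c_l>0$ such that

$$\mathbb E\int_0^T\mathbf 1_{D_l}\,dt\ge c_l\quad\text{for all }X\in\mathcal X_0,\qquad D_l:=(t_{l+1},t_l)\times O_l.$$

The variables $|X^1_t|^2$ are uniformly integrable, because $X_t-X_0$ is bounded in $L^4$. So we can choose $L_l\ge1$ with

$$\mathbb E(|X^1_t|^2-L_l)^+\le c_{l+1}/2\quad\text{for all }X\in\mathcal X_0,\ t\le T.\tag{2.10}$$

Set $\delta_l=c_{l+1}/4$ and $\kappa_l=\varepsilon c_{l+1}/(4\sqrt{L_l})$.

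*Step 2: two nearby smooth fields.* We construct smooth $\mathbb D$-valued fields $a_l^\pm$ that equal $\bar a$ outside a compact subset of $D_l$ and satisfy $|a_l^+-a_l^-|\le\kappa_l$. They will have the following property: if $X\in\mathcal X_0$ has $a_t=a_l^\pm(t,X_t)$ on $(t_{l+1},t_l)$, then

$$\pm\,\mathbb E\int_{t_{l+1}}^s(a_t^{11}-2)\,dt\ge\mathbb E\int_{t_{l+1}}^s\mathbf 1_{D_l}\,dt-\delta_l,\qquad s\in[t_{l+1},t_l].\tag{2.11}$$

By (1.3), there are weights $w_s\le\mathbf 1_{D_l\cap\{t<s\}}$ with $\sup_s\|w_s\|<\infty$ and

$$\Lambda\,\mathbb E\int_0^T(\mathbf 1_{D_l\cap\{t<s\}}-w_s)\,dt\le\delta_l/3\quad\text{for all }s\text{ and }X\in\mathcal X_0.$$

For instance, multiply one cutoff of $D_l$ by translates of one smooth step function of time.

Apply Theorem 2.1 with $\eta\sup_s\|w_s\|\le\delta_l/3$. Choose $\theta>\theta_*$ with $\sup|a^\theta-a^{\theta_*}|\le\kappa_l$, and then $N$ with $\rho_N(\theta)\ge3$. Recall that $\rho_N(\theta_*)\le1$. The fields

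$$\tilde a^-=a^{\theta_*,N},\qquad \tilde a^+=\mathbf 1_{U_N}\,a^{\theta_*,N}+\mathbf 1_{U_N^c}\,a^\theta$$

differ by at most $\kappa_l$. Replace both by $\bar a$ outside the same large compact subset of $D_l$, and mollify both with the same narrow kernel. This defines $a_l^\pm$.

These fields can be made arbitrarily close to $\tilde a^\pm$ in $L^{n+1}(D_l)$. By (1.3), we can therefore make the last term of (2.2) at $\theta$, for the sign $+$, at most $\delta_l/3$ in absolute value. The same holds for the last term of (2.3) at $\theta_*$, for the sign $-$. In the two cases we obtain, respectively,

$$\mathbb E\int_0^Tw_s\,(a_t^{11}-3)\,dt\ge-\tfrac23\delta_l,\qquad \mathbb E\int_0^Tw_s\,(a_t^{11}-1)\,dt\le\tfrac23\delta_l.$$

Replacing $w_s$ by the indicator costs at most $\delta_l/3$. Since $(a_l^\pm)^{11}=2$ outside $D_l$, this proves (2.11).

*Step 3: the coupling.* Let $a^\pm=a_l^\pm$ for $t\in(t_{l+1},t_l]$, and $a^\pm=\bar a$ at $t=0$. A bounded set meets only finitely many $D_l$, so $a^\pm$ are smooth on $[0,T]\times\mathbb R^n$. Let $X^\pm$ be the strong solutions of the driftless equations with these matrices.

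For $t\in(t_{l+1},t_l]$, summing (2.11) gives

$$\pm\big(\mathbb E|X_t^{\pm,1}|^2-\mathbb E|X_0^1|^2-4t\big)\ge2\Big(\sum_{l'>l}(c_{l'}-\delta_{l'})-\delta_l\Big)\ge c_{l+1}.\tag{2.12}$$

Thus the two laws differ at every positive time. Define

$$\Gamma_l(t,m)=\frac2{c_{l+1}}\Big(\int(x_1^2\wedge L_l)\,dm-\int x_1^2\,dm_0-4t\Big).$$

This function is $(\varepsilon/\kappa_l)$-Lipschitz in $m$. By (2.10) and (2.12), $\pm\Gamma_l(t,\mathcal L(X_t^\pm))\ge1$.

Let $\pi:\mathbb R\to[0,1]$ be smooth and $1$-Lipschitz, with $\pi=0$ on $(-\infty,-1]$ and $\pi=1$ on $[1,\infty)$. Put $a(0,x,m)=\bar a$ and

$$a(t,x,m)=a^-(t,x)+\pi(\Gamma_l(t,m))\,(a^+-a^-)(t,x),\qquad t\in(t_{l+1},t_l].$$

Then (i) and (ii) hold. Since $a(t,x,\mathcal L(X_t^\pm))=a^\pm(t,x)$, so does (iii). ∎

## 3 Application to mean field games

Let $\mathbb A$ be a closed convex control set and let $\mu\in C([0,T],\mathcal P_1(\mathbb R^n))$. Consider

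$$
\begin{cases}
dX_t=b(t,X_t,\mu_t,\alpha_t)\,dt+\sqrt{2a(t,X_t,\mu_t)}\,dW_t,\qquad X_0\sim m_0,\\[3pt]
J(X,\alpha\,|\,\mu)=\mathbb E\Big[\displaystyle\int_0^Tf(t,X_t,\mu_t,\alpha_t)\,dt+g(X_T,\mu_T)\Big].
\end{cases}\tag{3.1}
$$

For discontinuous $a$, the state equation has to be understood in the weak sense. We use the notion of equilibrium in [9, Theorem 2.1], without requiring the control to be Markovian.

- A pair $(X,\alpha)$ is *admissible for $\mu$* if it solves the state equation on some filtered probability space, with $\alpha$ progressively measurable, $\mathbb A$-valued and square integrable.
- It is *consistent* if it is admissible for its own flow $m_t=\mathcal L(X_t)$.
- It is an *equilibrium* if it is consistent and minimizes $J(\cdot\,|\,m)$ among all pairs admissible for $m$.

The verification argument of [6, Theorem 3.5] works on any probability space. So the equilibria constructed in [6] are equilibria in this sense.

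### 3.1 Non-existence

**Theorem 3.1.** *Let $n\ge2$, $T>0$ and $m_0\in\mathcal P_2(\mathbb R^n)$. There are smooth functions $\beta(t)$ and $F(t,x_1)$, bounded with all their derivatives, such that the following holds for $\mathbb A=\mathbb R$ and*

$$b=\beta(t)\,\alpha\,e_1,\qquad f=\tfrac12\alpha^2+F(t,x_1),\qquad g=0.$$

*For every $\varepsilon>0$ there is a diagonal Borel matrix $a(t,x,m)$ such that:*

*(i) $\Lambda^{-1}I\le a\le\Lambda I$, and $|a(t,x,m)-a(t,x,m')|\le\varepsilon\min\{1,d_1(m,m')\}$.*

*(ii) $a$ depends on $m$ only through $\int x_1\,dm$, and smoothly so. For each $m$, it takes at most six values and is locally constant outside a closed null set. It is independent of $t$ if $n\ge3$.*

*(iii) For every consistent pair $(X,\alpha)$ with flow $m$, some pair $(X',\alpha')$ admissible for $m$ satisfies*

$$J(X',\alpha'\,|\,m)\le J(X,\alpha\,|\,m)-1.$$

*In particular, MFG (3.1) has no equilibrium. The same is true for $\mathbb A=[-K,K]$ when $K$ is sufficiently large.*

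**Remark 3.2.** The data $(b,f,g)$ satisfy Assumptions (A2) and (B1)–(B3) of [6], with minimizing control $\phi=-\beta(t)p_1$. Mollifying $a$ in $(t,x)$ restores (A1). If $m_0$ satisfies (A3), every mollified game therefore has an equilibrium, but no limit of these equilibria is an equilibrium of (3.1). The costs do not depend on $m$, so they are trivially monotone in the non-strict Lasry–Lions sense.

The game has two stages. In the first, the players move their mean, which fixes the parameter $\theta$. In the second, they pay for volatility at a price that depends on their position. The best displacement of the mean turns out to be close to $\rho(\theta)$, and the jump of $\rho$ rules out a fixed point.

*Proof of Theorem 3.1. Step 1: the costs.* Choose $\beta\in C_c^\infty(0,T/2)$ and $0\le\psi\in C_c^\infty(T/2,T)$ with $\int\beta^2=\int\psi=1$. Put $\bar x=\int x_1\,dm_0$. For $R>0$ to be fixed below, let

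$$G(y)=R^3\Big(\sin\frac yR-\cos\frac yR\Big),\qquad h(y)=R\Big(1-\sin\frac yR\Big)\ge0.$$

Then

$$|G''(y)-h(y)|\le\frac{y^2}{2R},\qquad |h(y)-(R-y)|\le\frac{y^2}{2R}.\tag{3.2}$$

Define

$$F(t,x_1)=-\psi'(t)\,G(x_1-\bar x),\qquad w(t,x)=\psi(t)\,h(x_1-\bar x).$$

The costs do not involve the flow, so we write $J(X,\alpha)$.

Consider any $X\in\mathcal X$ with drift $\beta(t)\alpha_te_1$, where $\alpha$ is square integrable. Set

$$Y_t=X_t^1-\bar x,\qquad \mathcal I=\mathbb E\int_0^T\alpha_t^2\,dt,\qquad s=\mathbb E\int_0^T\beta(t)\alpha_t\,dt.$$

Then $s^2\le\mathcal I$, and $\mathbb EY_t=s$ for every $t\ge T/2$. Also,

$$1+\mathcal E+\sup_t\mathbb EY_t^2\le C_0(1+\mathcal I),$$

where $C_0$ depends only on $T$, $m_0$ and $\beta$.

Since $\psi\beta=0$ and $\psi(0)=\psi(T)=0$, Itô's formula for $\psi(t)G(Y_t)$ gives

$$J(X,\alpha)=\tfrac12\mathcal I+\mathbb E\int_0^T\psi(t)\,G''(Y_t)\,a_t^{11}\,dt.$$

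Put $\delta=(2+3\Lambda^2)^{-1}$ and $R=2\Lambda C_0/\delta$. By (3.2), for every $r\in[0,\Lambda]$,

$$\Big|J(X,\alpha)-\tfrac12\mathcal I-r(R-s)-\mathbb E\int_0^Tw\,(a_t^{11}-r)\,dt\Big|\le\frac\delta2(1+\mathcal I).\tag{3.3}$$

*Step 2: the volatility.* Apply Theorem 2.1 with $\eta=\delta/(2C_0\|w\|)$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth and $1$-Lipschitz, positive on $(-\infty,4)$ and zero on $[4,\infty)$. For $0<\varepsilon'\le20-\theta_*$, define

$$a(t,x,m)=a^{\Theta(m)}(t,x),\qquad \Theta(m)=\theta_*+\varepsilon'\,\vartheta\Big(\int x_1\,dm-\bar x\Big).$$

By Theorem 2.1(i), assertions (i) and (ii) hold when $\varepsilon'$ is small enough.

*Step 3: the cost of a consistent pair.* Let $(X,\alpha)$ be consistent, with flow $m$. On $[T/2,T]$, the parameter $\Theta(m_t)$ equals the constant $\theta=\theta_*+\varepsilon'\vartheta(s)$. Put $r=\rho(\theta)$.

If $s\ge4$, then $\theta=\theta_*$ and $r\le1$. If $s<4$, then $\theta>\theta_*$ and $r\ge625$. In either case,

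$$|s-r|\ge3.\tag{3.4}$$

The weight $w$ is supported in $\{t>T/2\}$, so the last term of (2.2) vanishes for every $N$. Let $N\to\infty$ and use (3.3). Since $\mathcal I\ge s^2$ and $\delta<\frac12$,

$$J(X,\alpha)\ge\tfrac12\mathcal I+r(R-s)-\delta(1+\mathcal I)\ge\tfrac12s^2+r(R-s)-\delta(1+s^2).\tag{3.5}$$

*Step 4: a better response.* Take the deterministic control $\alpha'_t=r\beta(t)$. Its energy is $r^2$ and its mean displacement is $r$. Let $X^N\in\mathcal X$ be a weak solution with this control, whose diffusion matrix is $a(t,x,m_t)$ for $t<T/2$ and $a^{\theta,N}(t,x)$ for $t\ge T/2$.

For $X^N$, the last term of (2.3) vanishes. Since $\rho_N(\theta)\le r$, inequalities (2.3) and (3.3) give

$$J(X^N,\alpha')\le\tfrac12r^2+r(R-r)+\delta(1+r^2).\tag{3.6}$$

The diffusion matrices converge a.e. to $a(t,x,m_t)$. By (1.4), a subsequence of $X^N$ converges in law to a process $X'$ such that $(X',\alpha')$ is admissible for $m$. As $F$ is bounded and continuous, (3.6) holds for $X'$ too.

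Subtract this bound from (3.5), and use $s^2\le2r^2+2(s-r)^2$ and (3.4):

$$
\begin{aligned}
J(X,\alpha)-J(X',\alpha')&\ge\tfrac12(s-r)^2-\delta(2+r^2+s^2)\\
&\ge(\tfrac12-2\delta)(s-r)^2-\delta(2+3\Lambda^2)\ \ge\ \tfrac94-1>1.
\end{aligned}
$$

This proves (iii). The competitor satisfies $|\alpha'|\le\Lambda\sup|\beta|$, so the proof also covers $\mathbb A=[-K,K]$ for $K\ge\Lambda\sup|\beta|$. ∎

### 3.2 Existence

The next result shows that the example needs the dependence on $m$, the discontinuity and the restriction $n\ge2$. Its proof follows the compactness method of [9].

**Theorem 3.3.** *Let $n\ge1$, $m_0\in\mathcal P_2(\mathbb R^n)$, and let $\mathbb A\subset\mathbb R^d$ be nonempty, compact and convex. Let $b=B(t)\alpha$ and $f=\frac12|\alpha|^2+F(t,x,m)$, with $B$, $F$ and $g$ bounded and continuous. Let $a$ be Borel, bounded, uniformly elliptic, and continuous in $m$ for each $(t,x)$. Then MFG (3.1) has an equilibrium in each of the following cases:*

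*(i) $a$ does not depend on $m$;*

*(ii) $a$ is continuous in $(t,x,m)$;*

*(iii) $n=1$.*

*Proof.* Give $L^2([0,T];\mathbb A)$ its weak topology, in which it is compact and metrizable. Let $\mathcal R(\mu)$ be the set of laws of pairs admissible for $\mu$. It is nonempty. It is convex, because it is described by a martingale problem. The union of these sets is tight, and $\mathcal R$ has a closed graph by (1.4).

For $C_1$ large enough, all the associated flows lie in the compact convex set

$$\mathcal D=\Big\{\mu:\ d_1(\mu_s,\mu_t)\le C_1|t-s|^{1/2},\ \ \sup_t\int|x|^2d\mu_t\le C_1\Big\}.$$

The cost is affine in the law of the pair, and jointly lower semicontinuous in that law and $\mu$. So its minimum $v(\mu)$ over $\mathcal R(\mu)$ is attained. The flows of the minimizers form a nonempty convex set $\Phi(\mu)\subset\mathcal D$.

We claim that $\limsup_k v(\mu^k)\le v(\mu)$ whenever $\mu^k\to\mu$. In case (i), $\mathcal R$ is constant, and the claim follows by dominated convergence.

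In cases (ii) and (iii), the driftless equation with matrix $a(t,x,\mu_t)$ is unique in law [14, Theorem 7.2.1 and Exercise 7.3.3]. By Girsanov's theorem, it remains so after a bounded Borel drift is added. Take an optimal pair for $\mu$, and put $\hat\alpha(t,x)=\mathbb E[\alpha_t\,|\,X_t=x]\in\mathbb A$. By Gyöngy's theorem [5], the equation with feedback $\hat\alpha$ has a solution with the same time marginals. By Jensen's inequality, this solution is optimal too.

Now use the feedback $\hat\alpha$ against $\mu^k$. By (1.4) and uniqueness in law, the resulting states converge in law to that optimal solution. By (1.4) again, their costs converge to $v(\mu)$. This proves the claim.

The claim, the closed graph of $\mathcal R$ and the lower semicontinuity of the cost show that $\Phi$ has a closed graph. The Kakutani–Fan–Glicksberg theorem gives a flow $\mu\in\Phi(\mu)$, and hence an equilibrium. ∎

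**Remark 3.4.** Theorem 3.1 uses a large ellipticity ratio and, for $n=2$, discontinuity in time. We do not determine the smallest ratio at which existence fails. Nor do we decide whether it can fail for $n=2$ with a time-independent volatility.
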